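# Sharp lower bounds on the bias of AIC in seemingly unrelated regressions models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the size of the bias of Akaike's information criterion (AIC) are derived for correctly specified or overspecified Gaussian seemingly unrelated regressions models with $M$ covariates and $p$ responses. Suppose the sample size $N$ exceeds a sufficiently large absolute multiple of $M+p$. Then, for every design and error covariance, the bias is at least as large as the exact multivariate regression formula gives at the mean number of covariates per equation. Equality holds only if all equations have the same covariates. For uncorrelated errors, the bound needs only $N\ge M+p+2$. To order $N^{-1}$, nested models have the least bias among models with given equation sizes, and computing the least bias of a given design is NP-hard.

## I. Introduction

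Akaike's information criterion [1] estimates the expected Kullback-Leibler information of a fitted model, and in small samples the estimate tends to be too low. For normal linear regression [2, 3] and multivariate regression [4], the shortfall of a correct model is a known constant. For seemingly unrelated regressions [5], where each response has its own covariates, it depends on the unknown error covariance $\Sigma_0$.

Van Velsen [6] obtained the leading term $\beta(\Sigma_0)/N$ of this shortfall for a model of fixed dimensions. He bounded $\beta(\Sigma_0)$ from below by a number $\beta^*$ that depends only on the numbers $K$ of coefficients and $p$ of responses, and proposed ${\rm AICc}={\rm AIC}+\beta^*/N$. Corrections based on the infimum of a bias have since been considered for singular models [7], and the corrected AIC of multivariate regression has been improved in mean squared error [8]. We know of no finite-sample version of van Velsen's inequality, nor of any sharpening of it. One obstacle is that the likelihood can have several modes [9, 10], so the maximum likelihood estimator can jump as the data vary.

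This work determines how far the correction can be increased without overcorrecting. Our main result is that the denominator $N$ can be replaced by $N-K/p-p-1$, for all designs and all $\Sigma_0$, once $N/(M+p)$ exceeds an absolute constant. The resulting correction is exact for multivariate regression, and the condition allows $K$ to be of order $N^2$. The proof uses Stein's integration by parts [11], in which the jumps of the estimator contribute with a known sign. That idea is due to Hansen and Sokol [12] for least squares with known variance; see also Ref. [13].

In Sec. II, the finite-sample bounds are stated. In Sec. III, we turn to corrections that may use the sizes of the individual equations or the whole design. Limitations are discussed in Sec. IV. The proofs are given in Appendices A, B and C.

## II. AIC and AICc in finite samples

The candidate model is
$$Y=ZB+U. \tag{1}$$
Here $Y$ is $N\times p$, the fixed $N\times M$ matrix $Z$ has rank $M$, and the rows of $U$ are independent $N_p(0,\Sigma)$. Column $i$ of $B$ vanishes outside a set $\mathcal J_i$ of size $k_i\ge1$. We put $K=\sum_ik_i$ and $k=K/p$.

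Throughout, $N\ge M+p+2$, and the data follow Eq. (1) with parameters $B_0$ and $\Sigma_0\succ0$, where $B_0$ obeys the zero restrictions. The pair $(\hat B,\hat\Sigma)$ is the global maximizer of the likelihood. The Kullback-Leibler information and AIC are
$$\Delta=Np\ln2\pi+N\ln{\rm Det}\,\hat\Sigma+{\rm Tr}\big[\{N\Sigma_0+(\hat B-B_0)^{\rm T}Z^{\rm T}Z(\hat B-B_0)\}\hat\Sigma^{-1}\big],$$
$${\rm AIC}=Np(\ln2\pi+1)+N\ln{\rm Det}\,\hat\Sigma+2K+p(p+1).$$
The bias of AIC is $\mathcal B_{\rm AIC}=\mathbb E\,{\rm AIC}-\mathbb E\Delta$, and likewise for other criteria.

Let $\mathcal V$ be the $K$-dimensional space of matrices $ZB\Sigma_0^{-1/2}$ with $B$ obeying the restrictions. In the Frobenius inner product, let $V_1,\dots,V_K$ be an orthonormal basis of $\mathcal V$ and $\Pi$ the orthogonal projection onto it. Define
$$\Lambda=\sum_\alpha V_\alpha^{\rm T}V_\alpha,\qquad \Upsilon=\sum_\alpha V_\alpha V_\alpha^{\rm T},\qquad \tau=\sum_{\alpha,\alpha'}{\rm Tr}\{(V_\alpha^{\rm T}V_{\alpha'})^2\}.$$
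These are the two partial traces of $\Pi$ and its inner product with its partial transpose. The coefficients of Ref. [6], in the form given in its Appendix B, are
$$\beta(\Sigma_0)=6K(p+1)+p(p+1)^2+\Phi(\Pi),\qquad \Phi(\Pi)=2\,{\rm Tr}\Lambda^2-3\tau-3\,{\rm Tr}\Upsilon^2, \tag{2}$$
$$\beta^*=p(2k+p+1)(k+p+1). \tag{3}$$
One has $\beta(\Sigma_0)\ge\beta^*$, with equality exactly when all $\mathcal J_i$ coincide [6]. In that case $-\mathcal B_{\rm AIC}=\beta^*/(N-k-p-1)$ [4].

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. If $N\ge C_\eta(M+p)$, then for all $Z$, all sets $\mathcal J_i$ and all $\Sigma_0$,*
$$-\mathcal B_{\rm AIC}\ \ge\ \frac{\beta^*}{N-k-p-1}+(1-\eta)\,\frac{\beta(\Sigma_0)-\beta^*}{N}. \tag{4}$$

There is no remainder term in Eq. (4). This matters because nearly collinear covariates can make $\beta(\Sigma_0)-\beta^*$ arbitrarily small. The first term is attained by multivariate regression. According to the expansion $-\mathcal B_{\rm AIC}=\beta(\Sigma_0)/N+o(N^{-1})$ of Ref. [6], the factor $1-\eta$ cannot be raised above one. Our proofs do not use that expansion.

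**Theorem 2.** *If $\Sigma_0$ is diagonal, then for every $N\ge M+p+2$,*
$$-\mathcal B_{\rm AIC}\ \ge\ \sum_{i=1}^p\frac{(2k_i+p+1)(k_i+p+1)}{N-k_i-p-1}\ \ge\ \frac{\beta^*}{N-k-p-1}. \tag{5}$$

The fitted covariance in Theorem 2 is still unrestricted. Both theorems lead to the criterion
$${\rm AIC}^+={\rm AIC}+\frac{\beta^*}{N-k-p-1}.$$
Under the conditions of either theorem,
$$\mathcal B_{\rm AIC}<\mathcal B_{\rm AICc}<\mathcal B_{{\rm AIC}^+}\le0. \tag{6}$$
Under those of Theorem 1, the last inequality is an equality exactly when all $\mathcal J_i$ coincide. When $p$ divides $K$, any larger correction depending only on $(N,K,p)$ overcorrects in multivariate regression.

For example, the largest candidate simulated in Ref. [6] has $p=2$ and $K=M=10$. At $N=15$, AICc adds $208/15\approx13.9$. If the error correlation is set to zero, Eq. (5) shows that at least $208/7\approx29.7$ is needed.

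## III. Corrections that use more of the model

To order $N^{-1}$, the largest data-independent correction that never overcorrects is $N^{-1}\inf_\Omega\beta(\Omega)$, where $\Omega$ runs over the positive definite matrices. The best lower bound on this infimum in terms of the equation sizes is explicit:
$$\beta^\circ=\beta^*+2\sum_i(k_i-k)^2+3\sum_{i<j}|k_i-k_j|. \tag{7}$$

**Theorem 3.** *Every model satisfies*
$$\beta^\circ\le\inf_\Omega\beta(\Omega)\le(10-6\sqrt2)\,\beta^\circ. \tag{8}$$
*If the sets $\mathcal J_i$ are totally ordered by inclusion, then $\beta(\Omega)=\beta^\circ$ for all $\Omega$.*

These nested models are the monotone models, whose likelihood is unimodal [10, 14]. The ratio $\beta^\circ/\beta^*$ tends to $p$ when one $k_i$ grows and the others stay fixed. Knowledge of the design gains at most a further factor $10-6\sqrt2<1.52$. Theorem 1 remains true with $\beta^\circ$ in place of $\beta(\Sigma_0)$.

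The remaining gain cannot be computed efficiently unless ${\rm P}={\rm NP}$.

**Theorem 4.** *Given a rational positive definite matrix $Z^{\rm T}Z$ and sets $\mathcal J_1,\dots,\mathcal J_p$, with $p$ part of the input, it is NP-hard to compute $\inf_\Omega\beta(\Omega)$ within an additive error of $1/200$.*

## IV. Discussion

The condition of Theorem 1 has the right order, because multivariate regression needs $N\ge M+p+2$ for $\mathbb E\Delta$ to be finite. We have not evaluated $C_\eta$, however, and our proof would give a large value. Whether Eq. (6) holds for every $N\ge M+p+2$ and every non-diagonal $\Sigma_0$ is left open. The results concern the bias for correctly specified or overspecified Gaussian models. They do not address underspecified candidates or selection frequencies.

## Appendix A: Proof of Eqs. (4) and (5)

### 1. Notation and an exact expression for the bias

We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the operator norm. A symmetric $p\times p$ matrix $X$ also denotes the operator $V\mapsto VX$ on $N\times p$ matrices. Traces of operators on that space are written ${\rm tr}$, so that ${\rm tr}(\Pi X)={\rm Tr}(\Lambda X)$. Scalars stand for multiples of the identity.

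Rotate the subjects so that the columns of $Z$ span the first $M$ coordinates. Let $P$ keep the first $M$ rows of a matrix and set the others to zero. Put $Q=1-P$ and $\Pi'=1-\Pi$. Then $P$ commutes with every $X$, and $\Pi\preceq P$. It follows that
$$0\preceq\Lambda\preceq M,\qquad{\rm Tr}\Lambda=K,\qquad0\preceq\Upsilon\preceq p.$$

On symmetric matrices, define the quadratic form
$$q(X)=\|\Pi'X\Pi\|^2=\sum_\alpha\|V_\alpha X\|^2-\sum_{\alpha,\alpha'}\langle V_\alpha X,V_{\alpha'}\rangle^2 .$$
An orthonormal basis $X_j$ of the symmetric matrices has $\sum_jX_j^2=(p+1)/2$. Hence $\sum_jq(X_j)=\gamma/2$, where $\gamma=K(p+1)-\tau-{\rm Tr}\Upsilon^2$. With $\lambda=\|\Lambda-k\|$, Eqs. (2) and (3) give
$$\beta(\Sigma_0)-\beta^*=2\lambda^2+3\gamma. \tag{A1}$$

The matrix $\mathcal E=(Y-ZB_0)\Sigma_0^{-1/2}$ has independent standard normal entries. Put $x=\Pi'\mathcal E$ and $W=\mathcal E^{\rm T}Q\mathcal E$. Then $W$ is Wishart with $N-M$ degrees of freedom and is independent of $P\mathcal E$. The residual $R=(Y-Z\hat B)\Sigma_0^{-1/2}$ minimizes
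$$f(R)=\tfrac12\ln{\rm Det}\,R^{\rm T}R$$
over $x+\mathcal V$. Write
$$S=R^{\rm T}R=W+R^{\rm T}PR,\qquad\Theta=S^{-1},\qquad G=R\Theta,\qquad u=\Pi R=R-x.$$
The gradient of $f$ is $G$, so $\Pi G=0$. Also, $\|G\|^2={\rm Tr}\Theta\le{\rm Tr}W^{-1}$ is integrable.

Where $W\succ0$, the minimum is attained, and its value $\phi(\mathcal E)$ is locally Lipschitz. Wherever $\phi$ is differentiable, every minimizer has $G=\nabla\phi$. Since $R=G(G^{\rm T}G)^{-1}$, the minimizer is almost surely unique. It is a function of $x$.

The error of the fitted mean is $D=\mathcal E-R=\Pi\mathcal E-u$, and $\Pi\mathcal E$ is independent of $x$. Therefore
$$-\mathcal B_{\rm AIC}=Nt-Np-2K-p(p+1), \tag{A2}$$
where
$$t=\mathbb E\,{\rm Tr}\{(N+D^{\rm T}D)\Theta\}=\mathbb E\,{\rm Tr}\{(N+\Lambda+u^{\rm T}u)\Theta\}. \tag{A3}$$
This is finite, because ${\rm Tr}(u^{\rm T}u\Theta)={\rm Tr}(x^{\rm T}x\Theta)-p\le{\rm Tr}(x^{\rm T}xW^{-1})$.

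We shall compare $t$ with values of the convex function $c(s)=(N+s)/(N-s-p-1)$ on $[0,M]$. It satisfies
$$Nc(s)-N-2s-p-1=\frac{(2s+p+1)(s+p+1)}{N-s-p-1}. \tag{A4}$$
From now on, $C=c(\Lambda)\succeq1$.

### 2. A one-sided integration by parts

The Hessian of $f$ at $R$ is $H=\Theta-\Gamma$, where
$$\Gamma V=2G\,{\rm sym}(R^{\rm T}V)\,\Theta,\qquad\langle V,\Gamma V\rangle=2\|\Theta^{1/2}{\rm sym}(R^{\rm T}V)\Theta^{1/2}\|^2, \tag{A5}$$
and ${\rm sym}A=(A+A^{\rm T})/2$. In particular $H\preceq|\Theta|$. For a matrix $v=\xi w^{\rm T}$ of rank one,
$$\langle v,Hv\rangle=(w^{\rm T}\Theta w)\,{\rm dist}(\xi,{\rm col}\,R)^2-(\xi^{\rm T}Gw)^2. \tag{A6}$$

Let $w_j$ be orthonormal eigenvectors of $C$ with eigenvalues $c_j$. Put $v_{nj}=e_nw_j^{\rm T}$, where $e_n$ is a coordinate vector of $\mathbb R^N$. Summing Eq. (A6) gives ${\rm tr}(CH)=(N-p-1){\rm Tr}(C\Theta)$. Define
$$h=\sum_{n,j}c_j\inf_{V\in\mathcal V}\langle v_{nj}-V,H(v_{nj}-V)\rangle .$$
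We claim that
$$\mathbb E\langle G,\mathcal EC\rangle\le\mathbb Eh. \tag{A7}$$

Fix $v=v_{nj}$, and condition on the part of $\mathcal E$ orthogonal to $v$. Regard $\phi$ as a function of the standard normal variable $s=\langle\mathcal E,v\rangle$. Let $W'$ be the Gram matrix of $Q\mathcal E$ with row $n$ deleted. It is almost surely positive definite, does not depend on $s$, and satisfies $W'\preceq W$.

For each $V\in\mathcal V$, the function $s\mapsto f(\mathcal E-V)$ thus has Lipschitz constant at most $|W'^{-1}|^{1/2}$ and second derivative at most $|W'^{-1}|$. The infimum $\phi$ of these functions is Lipschitz, and is the sum of a quadratic and a concave function. The singular part of the measure $d\phi'$ is therefore nonpositive. Gaussian integration by parts gives $\mathbb E\{s\phi'(s)\}\le\mathbb E\phi''(s)$, where $\phi''$ is the almost everywhere second derivative.

For each $V\in\mathcal V$ we have $\phi(s+s')\le f\{R+s'(v-V)\}$, with equality at $s'=0$. So $\phi'=\langle G,v\rangle$ and $\phi''\le\langle v-V,H(v-V)\rangle$ almost everywhere. Taking $V=0$ shows that all terms are bounded above by an integrable variable. Summing with weights $c_j$ proves Eq. (A7).

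*Proof of Theorem 2.* Let $\mathcal Z_i$ be the span of the covariates of equation $i$. For diagonal $\Sigma_0$, the space $\mathcal V$ consists of the matrices whose $i$-th column lies in $\mathcal Z_i$ for each $i$. Hence $\Lambda={\rm diag}(k_i)$ and $DC\in\mathcal V$, so that $\langle G,\mathcal EC\rangle=\langle G,RC\rangle={\rm Tr}\,C$.

Take the $w_i$ to be coordinate vectors, and restrict the infimum in $h$ to $V=\zeta w_i^{\rm T}$ with $\zeta\in\mathcal Z_i$. We have $\zeta^{\rm T}Gw_i=0$. Moreover, $\mathcal Z_i+{\rm col}\,R$ has dimension $k_i+p$, because $QR$ has rank $p$. Equation (A6) now gives
$$h\le\sum_ic(k_i)(N-k_i-p-1)\Theta_{ii}={\rm Tr}\{(N+\Lambda)\Theta\}.$$
By Eqs. (A3) and (A7), $t\ge\sum_ic(k_i)\ge pc(k)$. Equations (A2) and (A4) turn this into Eq. (5). ∎

### 3. Location of the global maximum

Fix a small $\varepsilon>0$. In the rest of this Appendix, $M+p\le\delta N$, where $\delta\le\varepsilon^2$ is sufficiently small in terms of $\varepsilon$. This also forces $N\ge2/\delta$ to be large. Constants in $O(\cdot)$ are absolute. Define the event
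$$\mathcal G=\{|W/N-1|\le\varepsilon,\ |PRW^{-1/2}|\le\varepsilon\}.$$
We show that, for an absolute constant $c_*>0$,
$$\Pr(\mathcal G^c)=O(e^{-c_*\varepsilon^2N}). \tag{A8}$$

For the first condition in $\mathcal G$, this is the standard bound on the singular values of a Gaussian matrix [15, Theorem 4.6.1]. Condition on a $W$ that satisfies it, and discard the last $N-M$ rows. Let $\Pi_W$ project onto the orthogonal complement of $\mathcal VW^{-1/2}$ in $\mathbb R^{M\times p}$, and put $a=\Pi_W(P\mathcal EW^{-1/2})$. Then $A=PRW^{-1/2}$ minimizes
$$F(A)=\sum_i\ln\{1+s_i(A)^2\}$$
subject to $\Pi_WA=a$, where the $s_i$ are singular values.

We compare this with a convex problem. Let $\chi$ be the even $C^2$ function that equals $\ln(1+s^2)$ on $[-\varepsilon,\varepsilon]$ and has constant second derivative outside that interval. Then $\chi(s)\ge\ln(1+s^2)$ and $1\le\chi''\le2$. Put $\tilde F=\sum_i\chi(s_i)$.

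An even convex function summed over singular values is a convex function of the matrix [16]. So $\tilde F-\frac12\|\cdot\|^2$ is convex and $\tilde F-\|\cdot\|^2$ is concave. Both properties pass to
$$g(a)=\min\{\tilde F(A'):\Pi_WA'=a\},$$
by partial minimization and by taking an infimum of concave functions, respectively. Thus $g$ is even and has a 2-Lipschitz gradient. The vector $\zeta=\nabla g(a)$ is consequently an odd, $O(N^{-1/2})$-Lipschitz function of $P\mathcal E$. By Gaussian concentration [15, Theorem 5.2.2], $\langle\zeta,b\rangle$ has sub-Gaussian norm $O(N^{-1/2}\|b\|)$ for every fixed $b$.

Suppose that exactly $j\ge1$ singular values of $A$ exceed $\varepsilon$. Let $A_1$ be the corresponding part of its singular value decomposition, and put $b=\Pi_WA_1$. Then
$$g(a)\ge F(A)=F(A_1)+\tilde F(A-A_1)\ge\tfrac12j\varepsilon^2+g(a-b)\ge\tfrac12j\varepsilon^2+g(a)-\langle\zeta,b\rangle+\tfrac12\|b\|^2.$$
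Hence $b\ne0$ and
$$\sup_{b\in T_j}\langle\zeta,b\rangle\ge\varepsilon\sqrt j, \tag{A9}$$
where $T_j$ is the set of unit vectors of the form $\Pi_WA'$ with ${\rm rank}\,A'\le j$.

The set $T_j$ lies in the image of a quadratic map in $d=j(M+p)$ variables. We bound its entropy by Dudley's random selection argument; compare Ref. [15, Sec. 8.3]. Take $L$ points of $T_j$ at mutual distances at least $\theta\in(0,2]$, and suppose $\ln L\ge d$. A random hyperplane through the origin separates a given pair with probability at least $\theta/\pi$. By a union bound, some $l=\lceil2\pi\theta^{-1}\ln L\rceil$ hyperplanes give the points distinct sign vectors without zero entries.

Warren's theorem [17] states that $l\ge d$ polynomials of degree at most two in $d$ variables have at most $(8el/d)^d$ such sign vectors. So $y=d^{-1}\ln L$ satisfies $e^y\le64ey/\theta$. Since $y\le e^{y/2}$, we get $\ln L\le2d\ln(64e/\theta)$. This bound is trivially true if $\ln L<d$.

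The entropy integral of $T_j$ is therefore $O(\sqrt d)$. Since $T_j=-T_j$, the tail form of Dudley's inequality [15, Theorem 8.1.6] bounds the left side of Eq. (A9) by $O\{N^{-1/2}(\sqrt d+s)\}$, except with probability $2e^{-s^2}$. Take $s$ to be a small absolute multiple of $\varepsilon\sqrt{jN}$. For small $\delta$, the bound contradicts Eq. (A9). Summing over $j$ proves Eq. (A8).

We also need moments on $\mathcal G^c$. Put $\mathcal W=N+\|x\|+{\rm Tr}S+{\rm Tr}\Theta$. From $S\succeq W$ and ${\rm Det}S\le{\rm Det}\,\mathcal E^{\rm T}\mathcal E$,
$${\rm Tr}\Theta\le{\rm Tr}W^{-1},\qquad{\rm Tr}S\le\frac{{\rm Det}\,\mathcal E^{\rm T}\mathcal E}{{\rm Det}W}\,{\rm Tr}W.$$
The reciprocal of the determinant ratio is a product of independent ${\rm Beta}\{(N-M-i+1)/2,M/2\}$ variables, $i=1,\dots,p$ [18, Sec. 8.4]. For a fixed positive integer $r$ and small $\delta$, the $r$-th moment of the ratio is thus at most $e^{2rMp/N}\le e^{2r\delta^2N}$. Fixed moments of $\|x\|$, ${\rm Tr}W$ and ${\rm Tr}W^{-1}$ are bounded by powers of $N$. By Eq. (A8) and the Cauchy-Schwarz inequality,
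$$\mathbb E(\mathcal W^r1_{\mathcal G^c})\le\varepsilon N^{-2}, \tag{A10}$$
once $\delta$ is small in terms of $\varepsilon$ and $r$.

### 4. Fluctuations of the fitted covariance

Let $\omega=\Pr(\mathcal G\mid Px)$. We show that every symmetric $X$ with $\|X\|=1$, possibly depending on $Px$, satisfies
$$\mathbb E(\langle\Theta,X\rangle^2\mid Px)\ge\{2-O(\varepsilon)\}N^{-3}\omega^2. \tag{A11}$$

Condition on $Px$. The function $2\phi=\min_{A\in Px+\mathcal V}\ln{\rm Det}(W+A^{\rm T}A)$ is concave in $W$. Along the line $W+sX$, it is touched from above at $s=0$ by $\ln{\rm Det}(S+sX)$. Almost everywhere, its first derivative is therefore $\langle\Theta,X\rangle$, and its second derivative is at most $-{\rm Tr}(\Theta X\Theta X)$. By concavity, the singular part of the second derivative is nonpositive.

The density of $W$ is proportional to $({\rm Det}W)^{m/2}e^{-{\rm Tr}W/2}$, with $m=N-M-p-1$. Its logarithmic derivative along $X$ is $\ell=\frac12\langle mW^{-1}-1,X\rangle$. Integrate by parts along the lines. The boundary terms vanish because $m\ge3$ and $\Theta\preceq W^{-1}$. On $\mathcal G$ we have $|N\Theta-1|=O(\varepsilon)$, so
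$$\mathbb E(\langle\Theta,X\rangle\ell\mid Px)\ge\mathbb E\{{\rm Tr}(\Theta X\Theta X)\mid Px\}\ge\{1-O(\varepsilon)\}N^{-2}\omega.$$
A second integration by parts gives
$$\mathbb E\ell^2=\frac m2\,\mathbb E\,{\rm Tr}(W^{-1}XW^{-1}X)\le\frac m2\,\mathbb E\,{\rm Tr}(XW^{-2}X)=\frac{1+O(\varepsilon)}{2N},$$
where we used $\mathbb EW^{-2}=(N-M-1)/\{(m+1)m(m-2)\}$ [19]. The Cauchy-Schwarz inequality yields Eq. (A11).

### 5. Proof of Theorem 1

Put $C^\circ=C-c(k)$. On $[0,M]$ we have $c=1+O(\varepsilon)$, $0<c'\le3/N$ and $c''\ge4/N^2$. Hence
$${\rm Tr}\,C\ge pc(k)+\frac{2\lambda^2}{N^2},\qquad\|C^\circ\|\le\frac{3\lambda}N,\qquad\|C^\circ\Pi\|\le\sqrt M\,\|C^\circ\|\le\frac{3\varepsilon\lambda}{\sqrt N}, \tag{A12}$$
where $\|C^\circ\|$ is the norm of the $p\times p$ matrix.

Write $\mathcal E=R-u+\Pi\mathcal E$. Independence and $\langle G,u\rangle=0$ give $\mathbb E\langle G,\mathcal EC\rangle={\rm Tr}\,C-\mathbb E\langle G,uC^\circ\rangle$.

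To bound $h$, put $\Psi=\Pi'H\Pi$, and choose $V$ so that $v-V=(\Pi'-\Psi^{\rm T}/|\Theta|)v$. Since $H\preceq|\Theta|$ and $C\succeq1$,
$$h\le{\rm tr}(C\Pi'H\Pi')-\|\Psi\|^2/|\Theta|.$$
Furthermore, since $C(N-p-1-\Lambda)=N+\Lambda$ and ${\rm tr}\Psi=0$,
$$\begin{aligned}{\rm tr}(C\Pi'H\Pi')&={\rm tr}(CH)-{\rm tr}(C\Pi H)-{\rm tr}(C\Psi)\\&={\rm Tr}\{(N+\Lambda)\Theta\}+{\rm tr}(C\Pi\Gamma)-{\rm tr}(C^\circ\Psi).\end{aligned}$$
Equations (A3) and (A7) therefore give
$$t\ge{\rm Tr}\,C+\mathbb E\,\Xi, \tag{A13}$$
where
$$\Xi={\rm Tr}(u^{\rm T}u\Theta)+\frac{\|\Psi\|^2}{|\Theta|}-c(k)\,{\rm tr}(\Pi\Gamma)-{\rm tr}(C^\circ\Pi\Gamma)+{\rm tr}(C^\circ\Psi)-\langle G,uC^\circ\rangle .$$

Define a seminorm $\sigma$ and a quadratic form $q_x$ by
$$\sigma(A)^2=\sum_\alpha\|{\rm sym}(A^{\rm T}V_\alpha)\|^2,\qquad q_x(X)=\|\Pi(xX)\|^2.$$
The form $q_x$ depends only on $Px$. From $x=\Pi'\mathcal E$ and $\Upsilon\preceq p$ we obtain
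$$\sum_jq_x(X_j)=\sigma(x)^2,\quad\mathbb E\sigma(x)^2=\frac\gamma2,\quad q_x\le\|x\|^2q,\quad\sigma(u)^2\le p\|u\|^2. \tag{A14}$$

*On $\mathcal G$.* Here $|N\Theta-1|=O(\varepsilon)$ and $|PG|=O(\varepsilon N^{-1/2})$. By Eq. (A5),
$${\rm tr}(\Pi\Gamma)=\frac{2+O(\varepsilon)}{N^2}\sigma(R)^2,\quad\|\Gamma\Pi\|^2=\frac{4+O(\varepsilon)}{N^3}\sigma(R)^2,\quad\|P\Gamma\Pi\|=O(\varepsilon)\|\Gamma\Pi\|.$$
In $\Psi=\Pi'\Theta\Pi-Q\Gamma\Pi-\Pi'P\Gamma\Pi$, the first two terms have orthogonal ranges. Hence
$$\|\Psi\|^2=\{1+O(\varepsilon)\}\{q(\Theta)+4N^{-3}\sigma(R)^2\}.$$
By Eq. (A12), the last three terms of $\Xi$ are together bounded in absolute value by
$$\|C^\circ\Pi\|(\|\Gamma\Pi\|+\|\Psi\|)+|PG|\,\|C^\circ\|\,\|u\|\le O(\varepsilon)\Big\{\frac{\lambda^2}{N^2}+N\|\Gamma\Pi\|^2+N\|\Psi\|^2+\frac{\|u\|^2}N\Big\}.$$
It follows that
$$\Xi\ge\{1-O(\varepsilon)\}\Big\{\frac{\|u\|^2}N+Nq(\Theta)+\frac{2\sigma(R)^2}{N^2}\Big\}-O(\varepsilon)\frac{\lambda^2}{N^2}.$$

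From $R=x+u$, Eq. (A14) and $p\le\varepsilon^2N$, we have $\sigma(R)^2\ge(1-\varepsilon)\sigma(x)^2-\varepsilon N\|u\|^2$. Also, $\Pi G=0$ means $\Pi(x\Theta)=-\Pi(u\Theta)$, so $q_x(\Theta)\le|\Theta|^2\|u\|^2$. Thus, on $\mathcal G$,
$$\Xi\ge\{1-O(\varepsilon)\}\Xi_0-O(\varepsilon)\frac{\lambda^2}{N^2},\qquad\Xi_0=Nq_x(\Theta)+Nq(\Theta)+\frac{2\sigma(x)^2}{N^2}. \tag{A15}$$

*On $\mathcal G^c$.* Because Eq. (4) has no remainder, the loss on this event must be proportional to $\gamma+\lambda^2$. We always have $q(X)\le\gamma\|X\|^2$. Since $u=\Pi(GS)$ and $G=\Pi'G$, it follows that
$$\|u\|\le\sqrt\gamma\,\|S\|\,\|G\|,\qquad\sigma(R)\le\sqrt\gamma\,\|x\|+\sqrt p\,\|u\|.$$
Equation (A5) gives
$$\|\Gamma\Pi\|\le2|\Theta|^{3/2}\sigma(R),\quad{\rm tr}(\Pi\Gamma)\le2|\Theta|^2\sigma(R)^2,\quad\|\Psi\|\le\sqrt\gamma\,\|\Theta\|+\|\Gamma\Pi\|.$$
With Eqs. (A12) and (A14), these bounds show that
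$$|\Xi|+\Xi_0+\sigma(x)^2\le(\gamma+\lambda^2)\mathcal W^r$$
for an absolute integer $r$. By Eq. (A10), the expectation of the left side over $\mathcal G^c$ is at most $\varepsilon(\gamma+\lambda^2)/N^2$.

*Taking expectations.* Apply Eq. (A11) to an orthonormal eigenbasis of the form $q_x+q$, whose trace is $\sigma(x)^2+\gamma/2$. Using $\omega^2\ge1-2\Pr(\mathcal G^c\mid Px)$, we find
$$\mathbb E\,\Xi_0\ge\frac{2-O(\varepsilon)}{N^2}\,\mathbb E\big[\omega^2\{\sigma(x)^2+\gamma/2\}\big]+\frac\gamma{N^2}\ge\frac{3\gamma-O(\varepsilon)(\gamma+\lambda^2)}{N^2}.$$
Together with Eqs. (A12), (A13) and (A15) and the bound on $\mathcal G^c$, this yields
$$t\ge pc(k)+\{1-O(\varepsilon)\}\frac{2\lambda^2+3\gamma}{N^2}.$$
Choose $\varepsilon$ so that the $O(\varepsilon)$ term is at most $\eta$, and set $C_\eta=1/\delta$. Equations (A1), (A2) and (A4) now give Eq. (4). ∎

## Appendix B: Proof of Eq. (8)

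Let $u_1,\dots,u_p$ be the columns of $\Omega^{-1/2}$. At $\Sigma_0=\Omega$, the space $\mathcal V$ is the direct sum of the spaces $\mathcal V_i=\{\zeta u_i^{\rm T}:\zeta\in\mathcal Z_i\}$.

For a set $I$ of equations, let $X_I$ project onto ${\rm span}\{u_i:i\in I\}$. It fixes each $\mathcal V_i$ with $i\in I$, so ${\rm Tr}(\Lambda X_I)\ge\sum_{i\in I}k_i$. By Ky Fan's maximum principle, the eigenvalues of $\Lambda$ majorize $(k_i)$. Hence
$$\lambda^2\ge\sum_i(k_i-k)^2. \tag{B1}$$

Next let $T$ be an orthogonal projection of rank $l$ on $\mathbb R^N$, acting from the left. Then
$${\rm Tr}(T\Upsilon)=\|T\Pi\|^2\le{\rm rank}(T\Pi)\le\sum_i\min(l,k_i).$$
So the eigenvalues of $\Upsilon$ are majorized by the numbers $k'_l=\#\{i:k_i\ge l\}$, and
$${\rm Tr}\Upsilon^2\le\sum_l(k'_l)^2=\sum_{i,j}\min(k_i,k_j)=Kp-\sum_{i<j}|k_i-k_j|.$$
As noted in Ref. [6], $\tau\le K$, because partial transposition preserves the Frobenius norm. Thus $\gamma\ge\sum_{i<j}|k_i-k_j|$. With Eqs. (A1) and (B1), this gives $\beta(\Omega)\ge\beta^\circ$.

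If $\mathcal J_1\subseteq\dots\subseteq\mathcal J_p$, orthonormalizing $u_p,u_{p-1},\dots,u_1$ in that order does not change $\mathcal V$. Then $\Lambda$ has eigenvalues $k_i$, $\tau=K$, and $\Upsilon$ is the sum of the projections onto the nested spaces $\mathcal Z_i$. All three bounds are attained.

Finally, at $\Omega=1$ every model has equality in Eq. (B1) and $\tau=K$. So $\beta(1)\le\beta^\circ+3Kp$. Also,
$$\beta^\circ\ge\beta^*\ge3Kp+2K^2/p+p^3\ge(3+2\sqrt2)Kp.$$
The upper bound follows from $1+3/(3+2\sqrt2)=10-6\sqrt2$. ∎

## Appendix C: Proof of Theorem 4

### 1. The model associated with a graph

Computing the independence number $\alpha$ of a graph of maximum degree three is NP-hard [20]. Given such a graph on $n$ vertices, take unit vectors $a_g,b_g,d_g$ for each vertex $g$, with
$$a_g^{\rm T}b_{g'}=1/10\ \text{ for adjacent }g,g',\qquad b_g^{\rm T}d_g=12/13.$$
All other inner products between distinct vectors vanish. The Gram matrix is positive definite, since its off-diagonal part has squared operator norm at most $(3/10)^2+(12/13)^2<1$.

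Each vertex receives two pairs of equations, so $p=4n$. The equations of the first pair have covariates $2a_g+b_g$ and $2a_g-b_g$, respectively. Both equations of the second pair have covariate $d_g$. We call these the main covariates. In addition, the two equations of each pair share $\kappa=200p^2$ orthonormal covariates that are orthogonal to all others.

The matrix $Z^{\rm T}Z$ is rational, positive definite and of polynomial size. Below, "const" denotes rational numbers that do not depend on $\Omega$ and are computable in polynomial time.

### 2. Reduction to uncorrelated pairs

Up to a rotation, which does not change $\beta$, the vectors $u_i$ of Appendix B form an arbitrary basis of $\mathbb R^p$. Each pair of equations spans a plane. Let $1+J$ be the sum of the orthogonal projections onto these planes, so ${\rm Tr}J=0$.

Let $\mathcal V_0$, $\Pi_0$ and $\Lambda_0$ refer to the main covariates alone; $\mathcal V_0$ has dimension $p$. The other covariates add constants to $\tau$ and ${\rm Tr}\Upsilon^2$, and $\Lambda=\Lambda_0+\kappa(1+J)$. Hence
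$$\beta(\Omega)={\rm const}+\Phi(\Pi_0)+2\kappa^2\|J\|^2+4\kappa\langle J,\Lambda_0\rangle. \tag{C1}$$

Let the columns of $O$ be orthonormal bases of the individual planes, so that $OO^{\rm T}=1+J$. The matrix $(1+J)^{-1/2}O$ is orthogonal. Thus $\mathcal V_0(1+J)^{-1/2}$ is the main space of a configuration with mutually orthogonal planes. Call its projection $\Pi_1$ and its partial trace $\Lambda_1$.

In the basis $(1+J)^{-1/2}O$, the matrix $\Lambda_1$ is block diagonal, while $J$ becomes $O^{\rm T}O-1$, whose diagonal blocks vanish. So $\langle J,\Lambda_1\rangle=0$.

We have $|\Pi_0-\Pi_1|\le|(1+J)^{1/2}-1|\le\|J\|$, so $\Pi_0-\Pi_1$ has trace norm at most $2p\|J\|$. Partial traces do not increase the trace norm. Therefore $\|\Lambda_0-\Lambda_1\|\le2p\|J\|$, and each of ${\rm Tr}\Lambda^2$, $\tau$ and ${\rm Tr}\Upsilon^2$ changes by at most $4p^2\|J\|$. The non-constant part of Eq. (C1) is thus at least
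$$\Phi(\Pi_1)-32p^2\|J\|+(2\kappa^2-8\kappa p)\|J\|^2\ge\Phi(\Pi_1)-(16p^2/\kappa)^2=\Phi(\Pi_1)-0.0064.$$
Restricting to orthogonal planes, where $J=0$, changes the infimum by at most $0.0064$.

### 3. The infimum for uncorrelated pairs

Consider the first pair of a vertex, and drop the subscript $g$. Its two vectors $u_i$ are proportional to $e\cos\varphi\pm e'\sin\varphi$, with $e,e'$ orthonormal and $0<\varphi<\pi/2$. Its main space has the orthonormal basis
$$ae^{\rm T}\cos\mu+be'^{\rm T}\sin\mu,\qquad ae'^{\rm T}\cos\nu+be^{\rm T}\sin\nu,$$
where $\tan\mu=\frac12\tan\varphi$ and $\tan\nu=\frac12\cot\varphi$. Thus $\cos(\mu+\nu)=r\cos(\mu-\nu)$ with $r=3/5$. The number $t=\cos^2(\mu-\nu)$ ranges over $(0,1]$, independently for different vertices.

From this basis, the pair contributes

- $2+2(1-t)(1-r^2t)$ to ${\rm Tr}\Lambda^2$,
- $2-2r^2t(1-t)$ to $\tau$,
- $(1+rt)aa^{\rm T}+(1-rt)bb^{\rm T}$ to $\Upsilon$.

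The second pair contributes constants to the first two quantities and $2dd^{\rm T}$ to $\Upsilon$. Since the planes are orthogonal, different pairs interact only through ${\rm Tr}\Upsilon^2$. Substitution in Eq. (2) gives
$$\Phi={\rm const}+\sum_g\Big\{\frac{72}{25}t_g(1-t_g)-\vartheta t_g\Big\}+\frac{27}{625}\sum_{\text{edges }gg'}t_gt_{g'}, \tag{C2}$$
where
$$\vartheta=4+6r^2-12r(12/13)^2=106/4225.$$

The function (C2) is concave in each $t_g$, so its infimum equals its minimum over $\{0,1\}^n$. Because $0<\vartheta<27/625$, removing an endpoint of an edge inside $\{g:t_g=1\}$ lowers the value. The minimum is therefore ${\rm const}-\vartheta\alpha$. Altogether,
$${\rm const}-\vartheta\alpha-0.0064\le\inf_\Omega\beta(\Omega)\le{\rm const}-\vartheta\alpha,$$
with the same constant on both sides. Since $0.0064+2/200<\vartheta$, an approximation within $1/200$ determines $\alpha$. ∎
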